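# The Long-Run Limits of Persuasion against Misinformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that predicts the veracity and popularity of draft posts can persuade a user to withhold some of them, and what she shares becomes her next prior. We ask how little misinformation can remain when the platform plans over all rounds and the user follows only advice that benefits her. If each prior consists of the last round's shared posts, the answer for a popularity-driven user is $\Theta(\delta^\gamma)$, where $\delta$ is her initial gain from sharing. The exponent solves a linear program involving only the misinformation classifier. The popularity classifier enters through the base of the power, which we find exactly for binary states as misinformation errors vanish. For binary states we also find the exponent when old posts persist. Lastly, we show that a constant level of misinformation remains if the platform is myopic, or if the user wants to share every true post.

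## 1 Introduction

Platforms would like to reduce misinformation without removing posts. Hossain, Mladenovic, Chen and Gidel [1] propose doing so by information design. One classifier predicts whether a draft is false and another whether it will be popular, and the platform combines them into a recommendation to share or not. A user who cares only about popularity still listens, because advice against false posts is pooled with advice against unpopular ones. The interaction is performative: the posts she shares shape the distribution of her later drafts.

The platform in [1] optimizes one round at a time, which leaves the reach of the approach undetermined. A single round is limited by classification errors, but repeated filtering compounds. Each new round, however, needs the consent of a user who has less and less to learn. We therefore ask: *what is the least misinformation that any sequence of persuasive recommendations can leave, and what does each classifier contribute?*

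**Our contributions:** Section 3 defines the problem, and Section 4 shows that the user's initial gain from sharing bounds all future filtering. Section 5 gives the optimal power law, for any number of misinformation and popularity levels and for correlated priors. With binary misinformation, false-positive rate $\alpha$ and false-negative rate $\beta$, the exponent is
$$\gamma=\frac{\log\beta}{\log(1-\alpha)}-1 .$$
We then fix the user and let $\alpha=\beta=\varepsilon\to0$. One round leaves misinformation of order at least $\varepsilon$. For binary states, the best policy leaves $\exp(-(\log R+o(1))\,\varepsilon^{-1}\log\varepsilon^{-1})$, with an explicit $R\ge1$. Section 6 studies the effects of memory, of the user's preferences and of myopia. Section 7 discusses what remains open.

## 2 Related Works

We use the model of [1], which builds on Bayesian persuasion [2]. That paper solves the one-round problem, orders symmetric confusion matrices by their one-round value, and studies the myopic process. To our knowledge, neither it nor later work determines the optimum over policies. One of its convergence statements needs correction for noisy classifiers (Section 4.3), and we use none of them.

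In the dynamic persuasion models of Ely [3] and Renault, Solan and Vieille [4], the state evolves exogenously. Iyer, Xu and Zu [5] let actions drive a Markov chain, and Arcaklioglu and Eksin [6] let the sender manage a reputation. Here the distribution of states itself evolves by selection. This is a stateful performative problem [7, 8]. That retraining can end far from the optimum is known in performative prediction [9].

Two familiar ideas enter our constructions. First, pass rates multiply along a cascade of classifiers [10], so that a ratio of logarithms measures quality, as in locality-sensitive hashing [11]. Second, unwelcome recommendations can be hidden among welcome ones, as in incentivized exploration [12]. Our results determine how long a cascade a self-interested receiver will sustain.

## 3 Model

Products and quotients of vectors are coordinatewise, and $|\nu|$ denotes the total mass of a measure $\nu$.

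**States and Predictions:** A post has a state $\theta=(m,v)$ in a finite set $\Theta=\mathcal M\times\mathcal V$, recording misinformation and popularity. A nonempty proper subset $\mathcal F\subset\mathcal M$ of levels counts as *false*, and the rest as *true*. We write $r(\mu)=\mu(\mathcal F\times\mathcal V)$.

The prediction is $\hat\theta$ with probability $Q_{\hat\theta,\theta}$, where $Q=Q^{\mathcal M}\otimes Q^{\mathcal V}$. Throughout, both confusion matrices are invertible and $Q^{\mathcal M}$ has positive entries. Let $q\ge0$ be the smallest entry of $Q$. *Binary misinformation* means $\mathcal M=\{0,1\}$ and $\mathcal F=\{1\}$, with $\alpha=Q^{\mathcal M}_{1,0}$, $\beta=Q^{\mathcal M}_{0,1}$ and $\alpha+\beta<1$. A post with $\hat m=1$ is *flagged*.

**Actions and Utilities:** Let $u(\theta)$ and $w(\theta)$ be the platform's and the user's gains from sharing over not sharing, scaled so that $\|w\|_\infty=1$. The user is *popularity-driven* if $w$ depends only on $v$ and takes both signs. Her *surplus* at a prior $\mu$ is $W(\mu)=\langle\mu,w\rangle$. We assume that she strictly prefers to share by default and that the initial prior has full support:
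$$\delta:=W(\mu_0)>0,\qquad \min_\theta\mu_0(\theta)\ge\zeta>0 .$$
Unless stated otherwise, constants depend on $\mu_0$ only through $\zeta$.

**Signaling Scheme:** Signals leading to the same action can be merged, so the platform either recommends sharing, with probability $\pi(\hat\theta)$, or *rejects* the post. We identify a scheme with its vector of sharing probabilities $x=Q^\top\pi$. These vectors form the set
$$Z=\{Q^\top\pi:\pi\in[0,1]^\Theta\},$$
and $Z^{\mathcal M},Z^{\mathcal V}$ are defined likewise. The set $Z$ is convex, contains $\mathbf 0$ and $\mathbf 1$, is invariant under $x\mapsto\mathbf 1-x$, and has $\frac12\mathbf 1$ in its interior. Moreover,
$$x(\theta)\ge q\,x(\theta')\qquad\text{for all }x\in Z\text{ and }\theta,\theta'\in\Theta.\tag{1}$$
When $W(\mu)>0$, the user follows both recommendations exactly when
$$\langle\mu x,w\rangle\ge W(\mu),\tag{2}$$
with ties broken for the platform. Such a scheme is *persuasive*, and it is *tight* if equality holds.

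**Performative Model:** Given a memory parameter $\lambda\in[0,1)$, the prior evolves by
$$\mu_{t+1}=\lambda\mu_t+(1-\lambda)\frac{\mu_tx_t}{p_t},\qquad p_t=\langle\mu_t,x_t\rangle .$$
Write $W_t=W(\mu_t)$ and $r_t=r(\mu_t)$.

**Definition 1.** A *policy* is a sequence of schemes $x_t$, each persuasive at $\mu_t$. It is *myopic* if each $x_t$ maximizes $\langle\mu_tx,u\rangle$ among persuasive schemes. The *residual misinformation* $r^*$ is the infimum of $r_t$ over all policies and rounds.

The scheme $x=\mathbf 1$ freezes the prior, so any level that is reached can be kept forever.

## 4 Preliminaries

We first bound how much a platform can ever filter, and then show that rearranging the prior uses little of this allowance. Proofs for this section are in Appendix A.

### 4.1 Persuasion Has a Lifetime Budget

By (2), every policy satisfies $p_t>0$ and
$$W_{t+1}\ge\Big(\lambda+\frac{1-\lambda}{p_t}\Big)W_t,\tag{3}$$
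with equality for tight schemes. Rejections thus make the user keener to share, and her surplus cannot exceed one. To track this, define the *surviving mass* by $\nu_0=\mu_0$ and
$$\nu_{t+1}=\nu_t\big(\mathbf 1-c_t(\mathbf 1-x_t)\big),\qquad c_t=\frac{1-\lambda}{1-\lambda+\lambda p_t}.\tag{4}$$

**Proposition 1.** *Under every policy, $\mu_t=\nu_t/|\nu_t|$ and $\langle\nu_t,w\rangle$ is non-decreasing. Hence $|\nu_t|\ge\delta$, and $\mu_t$ converges.*

### 4.2 Moving the Prior

**Proposition 2.** *Let $\mu^*$ have full support and $W(\mu^*)=0$, and let $W(\mu^+)>0$. There are constants $N$ and $\delta_0>0$ such that, if $\delta\le\delta_0$, some policy reaches in $N$ rounds the point of the segment $[\mu^*,\mu^+]$ with surplus $2^N\delta$.*

For a popularity-driven user, correlation between popularity and falsehood can therefore be removed at a constant-factor cost in $\delta$.

### 4.3 Example

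Take the prior, classifiers and platform of the example in [1]. Posts are false with probability $0.3$ and, independently, popular ($+$) or unpopular ($-$) with equal probability. Both classifiers are 90% accurate. The platform gains $1$ from an unpopular true post and $3$ from a popular one, and loses the same amounts from false posts. Let $w(+)=1$ and $w(-)=-0.8$, so $\delta=0.1$. The four predictions contribute as follows.

| Prediction | $(0,-)$ | $(0,+)$ | $(1,-)$ | $(1,+)$ |
|---|---|---|---|---|
| Platform gain | 0.36 | 0.84 | −0.12 | −0.28 |
| User gain | −0.2046 | 0.2706 | −0.1054 | 0.1394 |

Since $0.28/0.1394>0.36/0.2046$, the unique myopic scheme rejects all flagged posts and rejects $(0,-)$ with probability about $0.166$. For $\lambda=0$ this gives $r_1=1/22$. Less than a tenth of each popularity class is now false. Every prediction then has positive platform gain, and the myopic process stops at 4.5%.

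For $\lambda=0.1$, the false fractions of the two classes after one round are $0.073$ and $0.069$. The process again stops, now at 7.1%. Its limit is thus not the first share posterior, contrary to Theorem 3 of [1]. The argument there holds fixed the map from predicted to true beliefs, which changes with the prior.

Now let $\lambda=0$ and let the platform continue. In each round it rejects all flagged posts, and rejects $(0,-)$ with the probability that makes (2) tight. In the first eight rounds these probabilities are approximately
$$0.17,\ 0.09,\ 0.09,\ 0.10,\ 0.13,\ 0.17,\ 0.23,\ 0.35 .$$
Each round divides the odds of falsehood by nine, so $r_8<\frac37\,9^{-8}<10^{-8}$.

## 5 Optimal Long-Run Persuasion

Proofs for this section are in Appendix B. For a nonempty proper subset $S\subset\mathcal M$, put
$$\ell_S(m)=-\log\sum_{\hat m\in S}Q^{\mathcal M}_{\hat m,m}>0 .$$
This is the logarithmic loss of mass at level $m$ when only predictions in $S$ are shared. For each true level $g$, let $\kappa_g$ be the value of the linear program
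$$\max_{k,\ n\ge0}\ k\quad\text{s.t.}\quad\sum_Sn_S\ell_S(g)\le1,\qquad\sum_Sn_S\ell_S(m)\ge k\quad\forall m\in\mathcal F.\tag{5}$$
Set $\gamma=\max_g\kappa_g-1$. Lemma 1 in Appendix B shows that $\gamma>0$.

**Theorem 1.** *Let $\lambda=0$ and let the user be popularity-driven. There is a constant $C$ such that*
$$\zeta\,\delta^{\gamma}\le r^*\le C\,\delta^{\gamma}.$$
*The upper bound is reached in $O(1+\log(1/\delta))$ rounds. The lower bound holds for every $\lambda$ and every user.*

To sketch, each popularity level sees a scheme from $Z^{\mathcal M}$. The dual of (5) gives a multiplicative inequality on this set, which survives composition across rounds. For the upper bound, the platform makes $m$ and $v$ independent, runs the cascade prescribed by (5), and releases just enough popularity information to keep every round tight.

The exponent does not depend on $Q^{\mathcal V}$, so any invertible popularity classifier is within a constant factor of a perfect one. For nearly indifferent users, misinformation classifiers are ranked by the single number $\gamma$, whereas the one-round order of [1] is partial.

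For binary misinformation, (5) gives the formula of the introduction. Halving a small $\alpha$ roughly doubles $\gamma$, while $\beta$ enters only through its logarithm. For instance, $(\alpha,\beta)=(0.01,0.5)$ gives $\gamma\approx68$, and $(0.05,0.05)$ gives only $\gamma\approx57$.

To see what the popularity classifier contributes, we fix the user and improve the misinformation classifier. Let $\mathcal V=\{+,-\}$ with $w(+)>0>w(-)$. Suppose "unpopular" is predicted with probability $a$ for popular posts and $b$ for unpopular ones, where $0<a<b<1$. Put
$$L=b/a,\qquad A=\mu_0(0,+)\,w(+),\qquad B=\mu_0(0,-)\,|w(-)| .$$
Let $\Gamma$ be the closed convex hull of the points $(a^k,b^k)$ and $((1-a)^k,(1-b)^k)$ for integers $k\ge0$. Define
$$z^*=\max\Big\{\frac{BX_-}{AX_+}:\ (X_+,X_-)\in\Gamma,\ AX_+-BX_-\ge\delta\Big\},$$
with $z^*=0$ if the set is empty. Informally, $z^*$ is the largest ratio of the user's losses to her gains that can remain once true posts supply all her surplus. Finally, let
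$$R=\frac{1-1/L}{(1-z^*)(Lz^*)^{1/(L-1)}}\quad\text{if }z^*>1/L,\qquad R=1\quad\text{otherwise.}$$

**Theorem 2.** *Let $\lambda=0$, fix such a popularity-driven user and a prior, and let misinformation be binary with $\alpha=\beta=\varepsilon$. Then*
$$\lim_{\varepsilon\to0}(r^*)^{1/\gamma}=\frac1R,\qquad\text{where }\gamma\sim\frac{\log(1/\varepsilon)}{\varepsilon}.$$

We have $R>1$ exactly when $z^*>1/L$, and misinformation then vanishes faster than exponentially in $1/\varepsilon$. The user of Section 4.3 has $R\approx2.43$. The more eager user in the example of [1], for whom $w(+)=1$ and $w(-)=-1/3$, has $R=1$.

## 6 Perspectives on Memory and Incentives

We now vary the memory, the user and the platform. Proofs for this section are in Appendix C. For binary misinformation, define
$$h=\lambda+\frac{(1-\lambda)\beta}{1-\alpha},\qquad H=\lambda+\frac{1-\lambda}{1-\alpha},\qquad\gamma_\lambda=\frac{\log(1/h)}{\log H}.$$

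**Theorem 3.** *Let misinformation be binary and $\lambda\in[0,1)$.*

1. *If $w(0,\cdot)$ takes both signs, then $r^*\le C\delta^{\gamma_\lambda}$.*
2. *If the user is popularity-driven and $|\mathcal V|=2$, then also $r^*\ge\zeta\delta^{\gamma_\lambda}$.*

The exponent falls from $\gamma_0=\gamma$ to $(1-\beta)/\alpha-1$ as $\lambda\to1$. At 90% accuracy it falls from about $20.9$ to $8$. Memory thus limits the platform even when time is unlimited. The restriction to two popularity levels in part 2 cannot be dropped.

**Proposition 3.** *For $\lambda=1/2$ and $\alpha=\beta=0.1$, there are a popularity-driven user and a popularity classifier with $|\mathcal V|=3$ such that $r^*=O(\delta^{10.9})$, although $\gamma_{1/2}<10.88$.*

One might expect a user who values truth to be the easiest to help. But once misinformation is rare, most warnings are false alarms, and she stops following them.

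**Theorem 4.** *Let $q>0$. Suppose $w$ has the same sign at all true states, with $|w|\ge\underline w>0$ there. Then, for every $\lambda$ and every policy,*
$$\frac{r_t}{1-r_t}\ge\min\Big\{\frac{r_0}{1-r_0},\ q^2\underline w\Big\}.$$

**Corollary 1.** *Let misinformation be binary, $\lambda=0$, $q>0$, and $w(0,v)\ne0$ for all $v$. Then $r^*=\Theta(\delta^\gamma)$ if $w(0,\cdot)$ takes both signs, and $r^*=\Theta(1)$ otherwise.*

This follows from Theorems 1, 3 and 4. In Section 4.3, a user who gains $4/7$ from any true post and loses $1$ from any false one also has $\delta=0.1$. No policy takes her below $5\cdot10^{-5}$, while the user who ignores truth reaches $10^{-8}$. The platform pays for its false alarms with advice about true posts that the user would rather not share.

Lastly, a designer might hope to obtain the power law from a myopic platform by penalizing misinformation heavily enough. This is impossible, even with a penalty tuned to the prior.

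**Theorem 5.** *Let $\lambda=0$ and $q>0$. There is a constant $c>0$, independent of $u$ and $\delta$, such that every myopic policy has $r_t\ge c$ for all $t$, unless $u=-\xi w$ for some $\xi\ge0$.*

In the excluded case every tight scheme is myopically optimal, so the outcome is a matter of tie-breaking.

## 7 Discussion

Over many rounds the two classifiers play different roles. The misinformation classifier sets the rate at which rejections remove falsehood, and the popularity classifier affects how many rejections the user accepts. A patient platform releases popularity information slowly, and can outperform a myopic one by a factor of order $\delta^{-\gamma}$.

Several cases remain open. For $\lambda>0$, binary misinformation and more than two popularity levels, we only place $r^*$ between $\delta^{\gamma}$ and $\delta^{\gamma_\lambda}$, up to constants. We have found the base $R$ only for binary states. Our results also inherit two assumptions from [1]: the confusion matrices stay fixed as content shifts, and no content arrives from outside the process. The very small numbers in our example rely on both, and it would be useful to know how a small inflow of misinformation truncates the power law.

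## Appendix A

### Proof of Proposition 1

The vector $\lambda\mathbf 1+(1-\lambda)x_t/p_t$ is a positive multiple of $\mathbf 1-c_t(\mathbf 1-x_t)$, so $\mu_t=\nu_t/|\nu_t|$. By (2), $\langle\nu_t(\mathbf 1-x_t),w\rangle\le0$. Hence $\langle\nu_t,w\rangle$ is non-decreasing, and $|\nu_t|\ge\langle\nu_t,w\rangle\ge\delta$. The measures $\nu_t$ decrease to a nonzero limit, so their normalizations converge. ∎

### Proof of Proposition 2

Fix $N\ge2$, to be chosen below, and assume $2^N\delta\le W(\mu^+)/N$. For $0\le k\le N$ put
$$\bar\mu_k=(1-k/N)\mu_0+(k/N)\mu^*,\qquad\mu_k=(1-e_k)\bar\mu_k+e_k\mu^+,$$
where $e_k$ is chosen so that $W(\mu_k)=2^k\delta$. Since $0\le W(\bar\mu_k)\le\delta$, we have $e_0=0$ and $0\le e_k\le1/N$. With $\zeta'=\min\{\zeta,\min\mu^*\}$, it follows that $\mu_k\ge\zeta'/2$ and $\|\mu_{k+1}-\mu_k\|_\infty\le3/N$. Define
$$x_k=\frac12\Big(\mathbf 1+\frac{\mu_{k+1}-\mu_k}{(1-\lambda)\mu_k}\Big).$$
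Each coordinate is within $3/(N(1-\lambda)\zeta')$ of $\frac12$, so $x_k\in Z$ once $N$ is a large enough constant. This scheme has $p_k=1/2$ and takes $\mu_k$ to $\mu_{k+1}$. It is persuasive because $\langle\mu_kx_k,w\rangle=\frac12\big(W_k+\frac{W_k}{1-\lambda}\big)\ge W_k$. ∎

## Appendix B

**Lemma 1.** *Every $\kappa_g$ exceeds $1$, and every policy satisfies $r_t\ge\zeta|\nu_t|^\gamma$.*

*Proof.* By duality in (5), there is a probability vector $\omega$ on $\mathcal F$ with $\sum_m\omega_m\ell_S(m)\le\kappa_g\ell_S(g)$ for all $S$. Put $k=\max\{\kappa_g,1\}$. The function
$$x\mapsto\prod_{m\in\mathcal F}x(m)^{\omega_m/k}-x(g)$$
is concave on the non-negative orthant. It is non-negative at every deterministic scheme in $Z^{\mathcal M}$, including $\mathbf 0$ and $\mathbf 1$. It is therefore non-negative on their convex hull, which is $Z^{\mathcal M}$.

If $k=1$, this fails when coordinate $g$ of the interior point $\frac12\mathbf 1$ is slightly increased. Hence $\kappa_g>1$, and
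$$\prod_{m\in\mathcal F}x(m)^{\omega_m}\ge x(g)^{\kappa_g}\qquad\text{for all }x\in Z^{\mathcal M}.\tag{6}$$

Each multiplier in (4) lies in $Z$, by convexity. Since $Q$ is a Kronecker product, its restriction to a fixed $v$ lies in $Z^{\mathcal M}$. Inequality (6) is preserved under products, so it holds for $X(\cdot,v)$, where $X=\nu_t/\mu_0$.

Let $(g,v)$ maximize $X$, with value $M\in[|\nu_t|,1]$. If $g$ is false, then $r_t\ge\zeta M/|\nu_t|\ge\zeta$. Otherwise (6) gives a false level $m$ with $X(m,v)\ge M^{\gamma+1}$. Then $r_t\ge\zeta M^{\gamma+1}/|\nu_t|\ge\zeta|\nu_t|^\gamma$. ∎

### Proof of Theorem 1

The lower bound follows from Lemma 1 and Proposition 1. For the upper bound we may assume that $\delta$ is small, by enlarging $C$.

Choose a full-support distribution $\phi^*$ on $\mathcal V$ with $\langle\phi^*,w\rangle=0$. The vector $Q^{\mathcal V}(\phi^*w)$ is nonzero and its entries sum to zero. So for some prediction $j$, the functional
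$$D(\phi)=-\sum_vQ^{\mathcal V}_{j,v}\phi(v)w(v)$$
satisfies $D(\phi^*)=3\tau$ with $0<\tau\le1/3$. Note that $D$ is $1$-Lipschitz in $\ell_1$.

Let $\chi_0$ be uniform on $\mathcal M$. Apply Proposition 2 with $\mu^*=\chi_0\otimes\phi^*$, and with $\mu^+$ the product of $\chi_0$ and a point mass where $w>0$. We reach a prior $\chi_0\otimes\phi_0$ with surplus $\delta'=2^N\delta$ and $\|\phi_0-\phi^*\|_1\le\tau$. Restart the surviving mass there.

Let $g$ and $(n_S)$ attain $\gamma+1$ in (5), and set $\Lambda=\log\big(\tau^2/(|\mathcal M|\delta')\big)>0$. Form a list $S_0,S_1,\dots$ containing each $S$ exactly $\lfloor n_S\Lambda\rfloor$ times. In round $k$ use
$$\pi(\hat m,\hat v)=\mathbb 1[\hat m\in S_k]\,\big(1-s_k\mathbb 1[\hat v=j]\big).$$
The surviving mass remains a product $\chi_k\otimes\phi_k$, with
$$\chi_{k+1}=\chi_ke^{-\ell_{S_k}},\qquad\phi_{k+1}=\phi_k(\mathbf 1-s_kQ^{\mathcal V}_{j,\cdot}).$$
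All rounds are tight if $\langle\phi_k,w\rangle$ equals $G_k:=\delta'/|\chi_k|$ for every $k$. The sequence $G_k$ increases, and $G_k\le\tau^2$ because $|\chi_k|\ge\chi_k(g)\ge e^{-\Lambda}/|\mathcal M|$.

We therefore take $s_k=(G_{k+1}-G_k)/D(\phi_k)$, and check by induction that this is a probability. If $\sum_{i<k}s_i\le G_k/\tau\le\tau$, then $\|\phi_k-\phi^*\|_1\le2\tau$, so $D(\phi_k)\ge\tau$. Hence $s_k\ge0$ and $\sum_{i\le k}s_i\le G_{k+1}/\tau\le\tau$.

The list has $O(\Lambda)$ entries. At its end, every false level has $\chi(m)=O(e^{-(\gamma+1)\Lambda})$, while $\chi(g)\ge e^{-\Lambda}/|\mathcal M|$. Thus $r=O(e^{-\gamma\Lambda})=O(\delta^\gamma)$. ∎

### Proof of Theorem 2

All asymptotics here are as $\varepsilon\to0$, uniformly over policies, with the prior and a small $\eta>0$ fixed. Write
$$A_t=\nu_t(0,+)w(+),\quad B_t=\nu_t(0,-)|w(-)|,\quad z_t=B_t/A_t,\quad f_t=\nu_t(\{1\}\times\mathcal V).$$
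Then $f_t\le r_t\le f_t/\delta$ and $A_t-B_t\ge\delta-f_t$. For $z<1$ define
$$\psi(z)=\frac{(bz-a)^+}{(b-a)(1-z)}.$$
Differentiation shows that $\log R=\int_0^{z^*}\psi(z)\,dz/z$. Steps 1–3 bound $r^*$ from below, and Steps 4–5 construct a matching policy.

*Step 1: the ratio when falsehood becomes rare.* Any product of points of $Z^{\mathcal V}$ is a convex combination of $\mathbf 0$ and points $\big((1-a)^ia^j,(1-b)^ib^j\big)$. Each such point lies on the vertical segment between $a^j\big((1-a)^i,(1-b)^i\big)$ and $(1-a)^i(a^j,b^j)$, both of which are in $\Gamma$. Hence $(A_t/A,B_t/B)\in\Gamma$ for all $t$.

Let $T$ be the first round with $f_T\le\varepsilon^2$. If there is none, then $\log(1/r_t)=o(\gamma)$ and the lower bound holds. Otherwise $A_t-B_t\ge\delta-\varepsilon^2$ for $t\ge T$, so $A_t\ge\delta/2$ and $z_t\le1-\delta/2$. Compactness of $\Gamma$ gives $z_T\le z^*+o(1)$. If the set defining $z^*$ is empty, compactness shows that $T$ does not exist for small $\varepsilon$.

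*Step 2: counting strong rounds.* Fix $t\ge T$ and put $y_\pm=1-x_t(0,\pm)$. False unpopular posts are rejected with probability at most $y_-/\varepsilon$. So (2) gives $A_ty_+\le(B_t+\varepsilon)y_-$, and hence
$$y_+\le\tilde z_ty_-,\qquad\tilde z_t:=z_t+2\varepsilon/\delta<1 .$$
Let $s_t$ be the probability that a true post predicted popular is rejected. Then
$$(b-a)s_t=by_+-ay_-\le(b\tilde z_t-a)y_-,\qquad\log\frac{z_t}{z_{t+1}}\ge y_--y_+\ge(1-\tilde z_t)y_- .$$
Thus $z_t$ is non-increasing, and $s_t\le\psi(\tilde z_t)\log(z_t/z_{t+1})$.

Call the round *strong* if $s_t\ge d:=(1-\eta)\varepsilon$. A strong round has $\psi(\tilde z_t)>0$, so it starts at $z_t\ge1/(2L)$. It lowers $\log z$ by at least $d/\psi(\tilde z_t)$. Hence only $O(\varepsilon^{-2/3})$ strong rounds have $\psi(\tilde z_t)<\varepsilon^{1/3}$.

To each other strong round assign the interval of length $d/\psi(\tilde z_t)\le\varepsilon^{2/3}$ with right endpoint $\log z_t$. These intervals have disjoint interiors. The function $\xi\mapsto\psi(e^\xi+2\varepsilon/\delta)$ is uniformly Lipschitz on $(-\infty,\log z_T]$, so its integral over each interval is at least $(1-o(1))d$. Its integral over the whole half-line is at most $\log R+o(1)$. The number of strong rounds therefore satisfies
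$$n\le\frac{\log R+o(1)}{(1-\eta)\varepsilon}.$$

*Step 3: the decay of false mass.* Since $A_t\ge\delta/2$, we have $\sum_t\log(1/x_t(0,+))\le\log(2/\delta)$. By (1), every round has $f_{t+1}\ge q\,x_t(0,+)f_t$, where $q=\Theta(\varepsilon)$. We use this bound for the strong rounds and for round $T-1$.

In any other round $t\ge T$, the inequality $s_t\ge\varepsilon(1-\pi(1,+))$ gives $\pi(1,+)>\eta$. So $x_t(1,v)\ge\eta(1-\varepsilon)(1-b)$ for both $v$. Applying (1) to $\mathbf 1-x_t$,
$$\log\frac1{x_t(1,v)}=O\big(1-x_t(1,v)\big)=O\Big(\frac{1-x_t(0,+)}{\varepsilon}\Big).$$
These terms sum to $O(1/\varepsilon)=o(\gamma)$. As $f_{T-1}>\varepsilon^2$, for all $t$ we obtain
$$\log\frac1{r_t}\le(n+1)\log\frac1q+o(\gamma)\le\Big(\frac{\log R}{1-\eta}+o(1)\Big)\gamma .$$
Letting $\eta\to0$ gives $\liminf(r^*)^{1/\gamma}\ge1/R$. This finishes the case $R=1$, so assume from now on that $z^*>1/L$.

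*Step 4: reaching $z^*$.* Put $G(X)=AX_+-BX_-$. Scale a maximizer $X^*$ in the definition of $z^*$ so that $G(X^*)=\delta$. On the line $G=\delta$ the ratio equals $1-\delta/(AX_+)$, which increases with $X_+$. So $X^*$ is on the boundary of $\Gamma$.

Apart from $\mathbf 0$, this boundary consists of two polygonal paths starting at $\mathbf 1$. The ratio increases along the first, through the points $(a^k,b^k)$, and decreases along the second. Traversing an edge, or an initial part of one, is multiplication by a point of $Z^{\mathcal V}$. There are three cases.

- If $G(\mathbf 1)=\delta$, then $X^*=\mathbf 1$.
- If $G(\mathbf 1)>\delta$, then $z^*\ge B/A$ and $X^*$ is on the first path. On an edge starting at ratio $z\le z^*$, the slope of $G$ has the sign of $(1-b)z-(1-a)<0$.
- If $G(\mathbf 1)<\delta$, then $z^*\le1-\delta/A<B/A$ and $X^*$ is on the second path. On an edge starting at ratio $z\ge z^*$, the slope has the sign of $bz-a>0$.

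Suppose first that $\varepsilon=0$. In the first case, reject exactly the false posts for one round. In the other two, move true posts along the path to $X^*$, one edge per round. Their surplus $G_i$ moves strictly monotonically to $\delta$. Share false posts with probability $(\delta-G_{i+1})/(\delta-G_i)\in[0,1]$. Every round is tight, and we end with $z=z^*$ and $f=0$.

In each of these finitely many rounds, some scheme satisfies (2) strictly. In the second case it rejects all false posts, and otherwise it rejects the true posts predicted unpopular. For small $\varepsilon>0$, use the same rules $\pi$, each mixed with this strict rule. By induction on the rounds, mixing weights $o(1)$ restore (2) and change the masses by $o(1)$. We reach $z=z^*+o(1)$ and $f=o(1)$.

*Step 5: the cascade.* While $z_t\ge1/L+\eta$, reject all flagged posts, and reject prediction $(0,-)$ with probability
$$\tau_t=\frac{\varepsilon(A_t-B_t)+f_t}{(1-\varepsilon)(bB_t-aA_t)}=o(1).$$
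Rejected true posts contribute $-f_t$ to the user's gain and rejected false posts contribute at most $f_t$, so (2) holds. We have $f_{t+1}\le\varepsilon f_t$, so $\sum_tf_t=o(1)$ over these rounds. Moreover,
$$\log\frac{z_t}{z_{t+1}}=\log\frac{1-a\tau_t}{1-b\tau_t}=(1+o(1))\frac{\varepsilon}{\psi(z_t)}+O(f_t).$$
Multiplying by $\psi(z_t)$ and summing gives a Riemann sum with mesh $o(1)$. The number $n$ of these rounds thus satisfies $n\varepsilon\to\int_{1/L+\eta}^{z^*}\psi(z)\,dz/z$. At the end $r\le\varepsilon^n/\delta$. Letting $\eta\to0$ gives $\limsup(r^*)^{1/\gamma}\le1/R$. ∎

## Appendix C

### Proof of Theorem 3

*Part 1.* We may assume $\delta$ is small. Choose $\mu^\circ$ with support $\{0\}\times\mathcal V$ and $W(\mu^\circ)=0$. By invertibility of $Q^{\mathcal V}$, there are two predictions $(0,j_+)$ and $(0,j_-)$ whose contributions to $W(\mu^\circ)$ have opposite signs. These contributions stay bounded away from zero in a neighbourhood $\mathcal N$ of $\mu^\circ$.

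For $\mu\in\mathcal N$ with $W(\mu)>0$, put $E=W(\mu)+r(\mu)$. Flagged posts contribute
$$\alpha W(\mu)+(1-\alpha-\beta)\sum_v\mu(1,v)w(1,v)=O(E).$$
If $\mathcal N$ is small, we thus obtain a tight scheme by rejecting all flagged posts and rejecting one of $(0,j_\pm)$ with probability $O(E)$. Both $x(0,v)$ and $p$ then equal $(1-\alpha)(1+O(E))$, and $x(1,v)=\beta(1+O(E))$. The next prior $\mu'$ satisfies
$$W(\mu')=H\,W(\mu)\,e^{O(E)},\qquad r(\mu')=h\,r(\mu)\,e^{O(E)},\qquad\|\mu'-\mu\|_1=O(E).$$
Shrink $\mathcal N$ so that $W(\mu')\ge\sqrt H\,W(\mu)$ and $r(\mu')\le\sqrt h\,r(\mu)$.

Fix a small $\eta>0$, and a full-support $\mu^*$ with zero surplus and $\|\mu^*-\mu^\circ\|_1\le\eta/2$. Proposition 2 brings us within $\eta$ of $\mu^\circ$, with surplus $2^N\delta<\eta$. Now apply the scheme above until $W_t\ge\eta$.

While the prior stays in $\mathcal N$, summing two geometric series gives $\sum_tE_t=O(\eta)$. For small $\eta$ it therefore never leaves $\mathcal N$. Since $hH^{\gamma_\lambda}=1$, the product $r_tW_t^{\gamma_\lambda}$ changes by a total factor $e^{O(\eta)}$. At the end, $r\le e^{O(\eta)}(2^N\delta/\eta)^{\gamma_\lambda}$.

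*Part 2.* Let $+$ be the level with $w>0$, and put $P_t=\mu_t(1,+)$. We show that $P_tW_t^{\gamma_\lambda}$ is non-decreasing. Since $r_t\ge P_t$ and $W_t\le1$, this gives the claim.

Fix a round and write $x^0=x_t(0,+)$ and $x^1=x_t(1,+)$. The share posterior has surplus at least $W_t$. With two popularity levels, it must give level $+$ at least its prior probability, so $p_t\le\max\{x^0,x^1\}$. If $x^1\ge x^0$, then neither $P_t$ nor $W_t$ decreases.

Otherwise $p_t\le x^0$. Put $s=(1-\lambda)(1/x^0-1)$ and $K=(1-\beta)/\alpha-1$. By (3), $W_{t+1}/W_t\ge1+s$. Since $(x^0,x^1)\in Z^{\mathcal M}$, we have $x^1/x^0\ge\beta/(1-\alpha)$ and $x^0-x^1\le K(1-x^0)$. Therefore
$$\frac{P_{t+1}}{P_t}\ge\lambda+(1-\lambda)\frac{x^1}{x^0}\ge\max\{h,\,1-Ks\}.$$
The convex function $(1+s)^{-\gamma_\lambda}$ agrees with $1-Ks$ at $s=0$, and also at $s=H-1$, where both equal $h$. It lies below this line between the two points, and below $h$ afterwards. Hence $P_{t+1}/P_t\ge(1+s)^{-\gamma_\lambda}$, as required.

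Finally, $\gamma_\lambda=-\log(1-Ks)/\log(1+s)$ at $s=H-1$. The numerator is convex, the denominator is concave, and both vanish at zero. So $\gamma_\lambda$ decreases to $K$ as $\lambda$ increases to $1$. ∎

### Proof of Proposition 3

Let $\mathcal V=\{-,\circ,+\}$, $w=(-1,0,1)$ and $Q^{\mathcal V}=I$. Fix a small $\eta>0$. By Proposition 2, move to a prior close to $(\frac12,\frac12)\otimes(\eta,1-2\eta,\eta)$ with surplus $\delta'=2^N\delta$, and restart the surviving mass.

In every round, reject the flagged posts of level $+$, and reject level $-$ with the probability that makes (2) tight. The masses of these two levels then differ by $\delta'$. At most nine tenths of level $+$ is flagged, so this is feasible while level $+$ has mass at least $10\delta'$. Work in cycles of 31 rounds. Share level $\circ$ with probability $1$ in the first thirty, and with probability $1/9$ in the last.

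While level $\circ$ holds a fraction $1-O(\eta)$ of the mass, $c_t$ equals $1/2+O(\eta)$ in the first thirty rounds and $9/10+O(\eta)$ in the last. Up to factors $1+O(\eta)$, a cycle multiplies the masses of level $\circ$, state $(0,+)$ and state $(1,+)$ by
$$0.2,\qquad\rho_0=0.95^{30}\cdot0.91<0.196,\qquad\rho_1=0.55^{30}\cdot0.19,$$
respectively. For small $\eta$, level $\circ$ thus stays dominant by induction.

Continue while a full cycle is feasible, so that the mass of $(0,+)$ falls to $\Theta(\delta)$. Since $\log\rho_1/\log\rho_0>11.99$, the odds of falsehood within level $+$ are then $O(\delta^{10.9})$ for small $\eta$. From then on, share exactly level $+$. This is persuasive, and the prior converges to its conditional distribution on that level. ∎

### Proof of Theorem 4

If $w$ is negative at true states, then $W_t>0$ gives $r_t>\underline w(1-r_t)$. Suppose it is positive, and consider a round with $x_t\ne\mathbf 1$. By (1), every coordinate of $\mathbf 1-x_t$ is at least $q$ times the largest. So (2) requires $q\underline w(1-r_t)\le r_t$. Applying (1) to the multiplier in (4), the round multiplies the odds of falsehood by at least $q$. They are therefore at least $q^2\underline w$ after every round that changes the prior. ∎

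### Proof of Theorem 5

Choose $\xi\ge0$ minimizing $\|u+\xi w\|_2$, and let $u'$ be the nonzero vector $u+\xi w$ scaled to unit Euclidean norm. Then $\langle u',w\rangle\ge0$, with equality if $\xi>0$. By myopic optimality and (2),
$$\langle\mu_tx_t,u'\rangle\ge\langle\mu_tx,u'\rangle\tag{7}$$
for every tight $x$, and for every persuasive $x$ if $\xi=0$. Taking $x=\mathbf 1$ shows that $\langle\nu_t,u'\rangle$ is non-decreasing.

By (1), we have $\mu_t\ge q^2\zeta$ for $t\le2$. So there is a constant $\sigma\in(0,1]$, independent of $u$, such that $s(\mathbf 1+d/\mu_t)\in Z$ whenever $t\le1$, $0\le s\le\frac12$ and $\|d\|_\infty\le\sigma$. We claim that
$$W_2\ge\sigma^2/4\qquad\text{or}\qquad\langle\mu_2,u'\rangle\ge\sigma/8.\tag{8}$$

Suppose the first inequality fails, so $W_0\le W_1<\sigma^2/4$. Put $\bar w=w/\|w\|_2^2$. In round $0$, consider the scheme given by
$$\mu_0x=\frac{W_0}{W_0+\sigma}(\mu_0+\sigma\bar w).$$
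It is tight, and $\langle\mu_0x,u'\rangle\ge-W_0/\sigma$. Since $W_0\le p_0W_1$, inequality (7) yields $\langle\mu_1,u'\rangle\ge-W_1/\sigma$.

In round $1$, consider the scheme given by
$$\mu_1x=\tfrac12\big(\mu_1+W_1\bar w+\tfrac\sigma2u'\big).$$
It is persuasive, and it is tight if $\xi>0$. By (7),
$$p_1\langle\mu_2,u'\rangle\ge-\frac{W_1}{2\sigma}+\frac\sigma4\ge\frac\sigma8,$$
which proves (8).

Restart the surviving mass at round $2$. Both $\langle\nu_t,w\rangle$ and $\langle\nu_t,u'\rangle$ are non-decreasing and at most $|\nu_t|$, so (8) gives $|\nu_t|\ge\sigma^2/8$ from then on. Lemma 1 now gives $r_t\ge q^2\zeta(\sigma^2/8)^\gamma$ for $t\ge2$. The same bound holds for $t<2$, because $\mu_t\ge q^2\zeta$. ∎
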